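# SHARP ESTIMATES FOR THE FINITE-VALUED MAXIMUM PRINCIPLE IN PROBLEMS WITH PHASE AND REGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*We consider problems with phase and regular mixed constraints in which the nonsmooth control ranges over a fixed compactum, is absent from the mixed constraints, and acts on the system through $r\ge2$ scalar functions with Lipschitz coefficients. If the maximum principle can be satisfied for every choice of $N$ values of this control, then some normalized tuple of multipliers satisfies the maximum condition over all its values with integral error $O(N^{-\gamma})$, where $\gamma=1/(1-2^{1-r})$. Examples with one phase constraint, or with two regular mixed constraints, show that this order is exact on the class of such problems for every $r$.*

## INTRODUCTION

The proof of the maximum principle by sliding variations, given by Dmitruk [1] along a scheme of Milyutin, has two stages. First, for each finite collection of trial controls, one finds multipliers for which the maximum condition holds on that collection. This is the finite-valued maximum principle. Then a centered system of compacta yields multipliers that serve all collections at once. The approach goes back to Dubovitskii and Milyutin [2] and uses the sliding modes of Gamkrelidze [3]. Compactness plays a similar part in more recent proofs [4–6].

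The second stage gives no indication of how large a collection is needed. Suppose that a process passes the test of the first stage for every choice of $N$ control values. How nearly does it satisfy the global maximum principle?

Without phase and mixed constraints the multipliers form a finite-dimensional set, and a fixed number of values gives the maximum principle exactly (see Sec. 6). This is a statement of Helly type; for the role of Helly numbers in finite-dimensional optimization, see [7]. The constraints treated in [1] can make the set of multipliers infinite-dimensional. We know of no earlier quantitative result for that case.

We answer the question for systems in which the control $w$ enters through a term $B(x,t)q(w)$ with $q(w)\in R^r$. This covers terms that are affine or polynomial in $w$. Under the assumptions of Sec. 1, the worst possible error has order $N^{-\gamma}$, where
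$$\gamma=2,\quad \frac43,\quad \frac87,\quad \frac{16}{15},\ \dots\qquad\text{for}\quad r=2,\ 3,\ 4,\ 5,\ \dots$$

The same exponent is exact in a second problem: uniform approximation of the trajectory of an arbitrary sliding mode by one that uses only $N$ suitably chosen control values. Two classical methods apply to this problem. Averaging over short time intervals, as in the chattering lemma and in rounding methods [8], gives the error $N^{-1}$. Inscribing a polytope in the velocity set [9, 10] gives $N^{-2/(r-1)}$. For $r=2$ the second method already gives the right order. For every $r\ge3$ our estimate is better than both.

The argument consists of:

a) a bound on the number of disjoint ellipsoids, generated by a barrier function, that can be centered on a curve of given length (Lemmas 1 and 2);

b) a regularization of a sliding mode that produces such a curve (Lemma 3);

c) a minimax passage from sliding modes to multipliers;

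d) a zigzag control with $r-1$ different frequencies, on which the estimates are attained.

Several tools are borrowed. The barriers are those of Nesterov and Nemirovskii [11]. The regularization is a vector analogue of the taut string [12]. Covering a convex body by small bodies adapted to its boundary is a familiar way to construct polytopes [13], and the mapping in Lemma 1 is that of Minty [14]. The exponent comes from Lemma 2 and from the examples, which are the principal new points.

## 1. THE PROBLEM AND THE RESULTS

On the interval $[0,1]$ we take the following case of the canonical problem of [1].

Problem A:
$$\dot x=f(x,u,w,t)=f_0(x,u,t)+B(x,t)q(w),\qquad w\in W, \tag{1}$$
$$\Phi_s(x,t)\le0,\qquad g(x,u,t)=0,\qquad G_j(x,u,t)\le0, \tag{2}$$
$$K(x_0,x_1)=0,\qquad \varphi_i(x_0,x_1)\le0,\qquad J=\varphi_0(x_0,x_1)\to\min. \tag{3}$$
Here $x_0=x(0)$, $x_1=x(1)$, and $d(\cdot)$ denotes the dimension of a vector.

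**Assumptions**

A1) The smoothness and regularity assumptions of [1, Sec. 1] hold, and the derivatives in $x,u$ are bounded along the process under study. Regularity means that the gradients in $u$ of the components of $g$ and of the nearly active $G_j$ are linearly positively independent, uniformly in $t$.

A2) The set $W$ is a finite-dimensional compactum, $q\colon W\to R^r$ is continuous, $|q|\le1$, and $B$ is locally Lipschitz in $(x,t)$.

Unless stated otherwise, $r\ge2$, the letter $C$ denotes positive constants depending only on $r$, and
$$\gamma=\frac1{1-2^{1-r}}.$$

Fix an admissible process $(x^0,u^0,w^0)$. Let $\Lambda$ be the set of tuples $\lambda=(a,c,\psi,\mu,m,h)$ that satisfy all conditions of the maximum principle of [1] except the maximum condition. Thus $a\ge0$, the function $\psi$ has bounded variation, the $\mu_s$ are nonnegative measures, $m,h\in L_1$, $h\ge0$, and complementary slackness holds. Further, with $l=(a,\varphi)+(c,K)$, along the process
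$$-d\psi=(\psi f_x-mg_x-hG_x)\,dt-\sum_s\Phi_{sx}\,d\mu_s,$$
$$\psi(0)=l_{x_0},\qquad\psi(1)=-l_{x_1},\qquad \psi f_u-mg_u-hG_u=0.$$
The value $\psi(0)$ is taken before, and $\psi(1)$ after, a possible jump. The normalization is
$$\sum_i a_i+\max_i|c_i|+\sum_s\int d\mu_s+\sum_j\int h_j\,dt=1. \tag{4}$$

Put
$$\sigma_\lambda(t)=\psi(t)B(x^0(t),t),\qquad S=\sup_{\lambda\in\Lambda}\operatorname{Var}\sigma_\lambda.$$
The number $S$ is finite. Indeed, regularity and the equation in $u$ give $|m|\le\text{const}\,(|\psi|+|h|)$, after which (4) and Gronwall's inequality bound $\psi$ and its variation.

The maximum condition for the Pontryagin function $H=(\psi,f)$ at a value $v\in W$ reads
$$\big(\sigma_\lambda(t),\,q(v)-q(w^0(t))\big)\le0\quad\text{a.e.} \tag{5}$$

**Definition 1.** The process satisfies the *$N$-valued maximum principle* if for every set $V\subset W$ of at most $N$ points there is $\lambda\in\Lambda$ for which (5) holds for all $v\in V$.

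This is the finite-valued maximum principle of [1, Sec. 5] for the trial pairs $(u^0,v)$, $v\in V$. It covers any number of trial controls $w(t)$, and any number of spikes, that use $N$ values in total. We count values because a single measurable function may take infinitely many.

**Definition 2.** The *defect* of the process is $\Delta=\inf_{\lambda\in\Lambda}D(\lambda)$, where
$$D(\lambda)=\int_0^1\max_{v\in W}\big(\sigma_\lambda(t),\,q(v)-q(w^0(t))\big)\,dt.$$

If $\Lambda\ne\emptyset$, the infimum is attained, since $\Lambda$ is weak* compact [1, Sec. 6] and $D$ is lower semicontinuous. Hence $\Delta=0$ exactly when some tuple satisfies the full maximum condition in $w$.

**THEOREM 1.** Let A1 and A2 hold, let $\nu=\max\{1,2d(K)\}$, and let $N\ge(r+1)\nu$. If the process satisfies the $N$-valued maximum principle, then
$$\Delta\le CS\,(\nu/N)^{\gamma}.$$

Thus a process with defect $\Delta>0$ can be rejected with at most $C\nu\big(1+(S/\Delta)^{1-2^{1-r}}\big)$ control values.

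**THEOREM 2.** For every $r\ge2$ and $N\ge1$ there are a problem A satisfying A1, A2 and a process in it for which the $N$-valued maximum principle holds and
$$S\le4r^2,\qquad \Delta\ge C^{-1}N^{-\gamma}.$$
The problem has three phase variables and no endpoint constraints. The constraints (2) may be taken to consist either of one linear phase inequality or of two linear regular mixed inequalities.

The problem in Theorem 2 necessarily depends on $N$, since a process that passes the test for all $N$ has $\Delta=0$.

**Remark.** The controls $u$ and $w$ are separated in (1), (2), so the maximum condition of [1] splits into one condition for each. The condition in $u$ is convex in $\lambda$ and holds automatically in our examples. It may therefore be added to the definition of $\Lambda$ without changing either theorem or its proof. With this addition, $\Delta=0$ is precisely the global maximum principle.

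We now state the results on sliding modes. For a set $X\subset R^r$ and a measurable function $p\colon[0,1]\to\operatorname{conv}X$, put
$$e_N(X,p)=\inf\ \max_{0\le t\le1}\Big|\int_0^t(p-\tilde p)\,d\tau\Big|.$$
The infimum is over all sets $Y\subset X$ of at most $N$ points and all measurable $\tilde p\colon[0,1]\to\operatorname{conv}Y$.

**THEOREM 3.** Let $X$ be any subset of the unit ball of $R^r$, let $p\colon[0,1]\to\operatorname{conv}X$ be measurable, and let $N\ge r+1$. There are a set $Y\subset X$ of at most $N$ points and a measurable $\tilde p\colon[0,1]\to\operatorname{conv}Y$ such that
$$\int_0^1(p-\tilde p)\,dt=0,\qquad \max_t\Big|\int_0^t(p-\tilde p)\,d\tau\Big|\le CN^{-\gamma}. \tag{6}$$

**THEOREM 4.** a) For every $N$ there are a compactum $X$ in the unit ball of $R^r$ and a continuous $p\colon[0,1]\to X$ with $e_N(X,p)\ge C^{-1}N^{-\gamma}$.

b) For every sequence $\omega_N\to0$ there are a single compactum $X$ in the unit ball and a measurable $p\colon[0,1]\to X$ with $e_N(X,p)\ge\omega_NN^{-\gamma}$ for infinitely many $N$.

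## 2. LEMMAS ON SPARSE SETS

Let $Q$ be a convex compactum with nonempty interior in the unit ball of $R^r$. Until Lemma 2 we also allow $r=1$.

We use the following results of [11, Secs. 2.1, 2.3–2.5]. The set $Q$ has a self-concordant barrier $F$ whose parameter $\beta\ge1$ depends only on $r$. The function $F$ is convex and continuous on $\operatorname{int}Q$. Its conjugate
$$F^*(\sigma)=\sup_{p\in\operatorname{int}Q}\,[(\sigma,p)-F(p)]$$
is finite and of class $C^2$ on $R^r$. The gradient $\pi(\sigma)=\nabla F^*(\sigma)$ lies in $\operatorname{int}Q$, and the Hessian $A(\sigma)=\nabla^2F^*(\sigma)$ is positive definite. With the notation $|\zeta|_\sigma=(A(\sigma)\zeta,\zeta)^{1/2}$, they have three properties.

B1) $\pi(\sigma)+A(\sigma)^{1/2}\zeta\in\operatorname{int}Q$ whenever $|\zeta|<1$.

B2) If $|\sigma'-\sigma|_\sigma\le\frac12$, then $\frac14A(\sigma)\le A(\sigma')\le4A(\sigma)$.

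B3) $|\sigma|_\sigma^2\le\beta$, and $(\sigma,\,p-\pi(\sigma))\le\beta$ for all $p\in Q$.

Let $\ell_1(\sigma)\le\dots\le\ell_r(\sigma)$ be the eigenvalues of $A(\sigma)^{-1/2}$. The ellipsoid in B1 lies in the unit ball, so $A(\sigma)\le I$. Together with B3 this gives
$$\ell_1(\sigma)\ge1,\qquad \ell_r(\sigma)\ge|\sigma|/\sqrt\beta. \tag{7}$$

Fix $\delta=1/(40r)$ and put $E(\sigma)=\{\sigma':|\sigma'-\sigma|_\sigma\le\delta\}$. This is an ellipsoid with semiaxes $\delta\ell_i(\sigma)$.

**Definition 3.** A set $Z\subset R^r$ is *sparse* if the ellipsoids $E(\sigma)$, $\sigma\in Z$, are pairwise disjoint.

For $\ell,R\ge1$ put
$$\kappa_R(\ell)=\min\{\ell,R\}\,\big(R^{-1}+\ell^{-2}\big).$$
This is at least 1 for $\ell\ge R$ and equals $\ell/R+1/\ell$ for $\ell\le R$. Consequently,
$$\kappa_R(\ell)\ge\frac1\ell,\qquad \kappa_R(\ell)\ge\frac1{\sqrt R},\qquad\kappa_R(\ell)\ge\min\Big\{\frac\ell R,\,1\Big\}. \tag{8}$$

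**LEMMA 1.** If a sparse set $Z$ lies in a Euclidean ball of radius $R\ge1$, then
$$\sum_{\sigma\in Z}\ \prod_{i=1}^r\kappa_R(\ell_i(\sigma))\le C. \tag{9}$$

**Proof.** For $\sigma\in Z$, let $E'(\sigma)\subset E(\sigma)$ be the ellipsoid with the same center and principal directions and with semiaxes $\delta\min\{\ell_i(\sigma),R\}$. These ellipsoids are disjoint and lie in a ball of radius $2R$.

The mapping $\sigma\mapsto\sigma/R+\pi(\sigma)$ is strictly monotone and hence injective. It takes that ball into a ball of radius 3. By B2 its Jacobian on $E'(\sigma)$ is at least
$$\det\big(R^{-1}I+\tfrac14A(\sigma)\big)\ge4^{-r}\prod_i\big(R^{-1}+\ell_i(\sigma)^{-2}\big).$$
The image of $E'(\sigma)$ therefore has volume at least $(\delta/4)^r\prod_i\kappa_R(\ell_i(\sigma))$ times the volume of the unit ball. The images are disjoint, which gives (9) with $C=(12/\delta)^r$. Q.E.D.

**LEMMA 2.** Let $r\ge2$, and let $\Gamma$ be the range of a function $[0,1]\to R^r$ whose variation is at most $L$, where $L\ge1$. Then every sparse set $Z\subset\Gamma$ has at most $CL^{1-2^{1-r}}$ points.

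**Proof.** Put $b=L^{2^{1-r}}$ and $R_j=b^{2^{j-1}}$. Then
$$R_1\cdots R_{j-1}=R_j/b,\qquad R_{r-1}=\sqrt L. \tag{10}$$
We must show that $|Z|\le CL/b$.

For $1\le j\le r-2$, let $Z_j$ consist of those points of $Z$ at which $\ell_i\le R_i$ for all $i<j$ and $\ell_j>R_j$. Let $Z_*$ be the rest of $Z$. At its points $\ell_i\le R_i$ for all $i\le r-2$.

Consider $Z_j$, and take $R=R_j$ in Lemma 1. Apply the first inequality of (8) for $i<j$ and the third for $i\ge j$. By (10), the product in (9) is at least $b/R_j$. So a ball of radius $R_j$ contains at most $CR_j/b$ points of $Z_j$.

A subset of $\Gamma$ with mutual distances greater than $R_j$ has at most $1+L/R_j\le2L/R_j$ points. Hence $\Gamma$ is covered by at most $2L/R_j$ balls of radius $R_j$, and $|Z_j|\le CL/b$.

Now consider $Z_*$. Suppose that a subset of $Z_*$ lies in a ball of radius $R\ge1$ and that $\ell_r\ge R/(2\sqrt\beta)$ at all its points. Apply the first inequality of (8) for $i\le r-2$, the second for $i=r-1$, and the third for $i=r$. By (10), the product in (9) is at least $b/(2\sqrt{\beta LR})$. So the subset has at most $C\sqrt{LR}/b$ points.

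By (7), this estimate applies to each of the following subsets of $Z_*$:

1) the points with $|\sigma|>L/2$, with $R=L$, since $\operatorname{diam}\Gamma\le L$;

2) the points with $R/2<|\sigma|\le R$, for each $R=2^{-i}L\ge1$, $i\ge1$;

3) the points with $|\sigma|\le1$, with $R=1$.

These subsets cover $Z_*$. Summing the geometric progression, we get $|Z_*|\le CL/b$. Q.E.D.

In dimension one, Lemma 1 with $R=L$ and the second inequality of (8) give $|Z|\le C\sqrt L$. Thus the bound $CL^{1/\gamma}$, with $\gamma$ corresponding to a given $r\ge2$, holds in all dimensions from 1 to $r$.

## 3. APPROXIMATION OF SLIDING MODES

We keep the notation of Sec. 2.

**LEMMA 3.** Let $p(t)\in Q$ a.e. and $\bar p=\int_0^1p\,dt\in\operatorname{int}Q$. For every $L>0$ there is a function $\sigma^*$ with $\operatorname{Var}\sigma^*\le L$ such that $\tilde p(t)=\pi(\sigma^*(t))$ satisfies
$$\int_0^1(p-\tilde p)\,dt=0,\qquad\max_t\Big|\int_0^t(p-\tilde p)\,d\tau\Big|\le\frac\beta L.$$

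**Proof.** On the convex set of functions $\sigma\colon[0,1]\to R^r$ with $\operatorname{Var}\sigma\le L$, we maximize
$$I(\sigma)=\int_0^1\big[(\sigma(t),p(t))-F^*(\sigma(t))\big]\,dt.$$
The integrand is Lipschitz in $\sigma$ with constant 2. Hence
$$I(\sigma)\le(\sigma(0),\bar p)-F^*(\sigma(0))+2L.$$
The right-hand side tends to $-\infty$ as $|\sigma(0)|\to\infty$, because $F$ is bounded in a neighborhood of $\bar p$. A maximizing sequence is therefore uniformly bounded. Helly's selection theorem and dominated convergence give a maximizer $\sigma^*$.

Differentiating $I$ at $\sigma^*$ in the direction $\sigma-\sigma^*$ and using B3, we obtain for every admissible $\sigma$
$$\int_0^1(\sigma,\,p-\tilde p)\,dt\le\int_0^1\big(\sigma^*,\,p-\pi(\sigma^*)\big)\,dt\le\beta.$$
Arbitrary constant functions $\sigma$ give the first assertion. The functions $\sigma=L\chi_{[0,t]}e$ with $|e|=1$ give the second. Q.E.D.

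**Proof of Theorem 3.** Let $Q$ be the closed convex hull of the essential range of $p$. Then $p(t)\in Q$ a.e. The mean $\bar p$ lies in the relative interior of $Q$, since otherwise $p(t)$ would lie a.e. in a supporting hyperplane not containing $Q$.

Those values of $p$ that belong to its essential range are dense in that range. Their convex hull is thus dense in $Q$ and contains its relative interior. In particular, the relative interior of $Q$ is contained in $\operatorname{conv}X$.

By Carathéodory's theorem, the choice $\tilde p\equiv\bar p$ uses at most $r+1$ points of $X$. It settles the case where $Q$ is a point. Its error is at most 2, so it also settles the case where $N$ is bounded by a constant depending on $r$.

In the remaining case we work in the affine hull of $Q$, where $Q$ again lies in a unit ball. By the observation at the end of Sec. 2, a drop in dimension does not worsen the estimates. We therefore write the argument for $\dim Q=r$.

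Take $L\ge1$, and let $\sigma^*$, $\tilde p$ be given by Lemma 3. Let $Z$ be a maximal sparse subset of the range $\Gamma$ of $\sigma^*$. By Lemma 2, $|Z|\le CL^{1/\gamma}$.

Let $\sigma'\in\Gamma$. By maximality, $E(\sigma')$ and $E(\sigma)$ have a common point $\sigma''$ for some $\sigma\in Z$. Property B2 gives $|\cdot|_\sigma\le2|\cdot|_{\sigma''}\le4|\cdot|_{\sigma'}$, whence $|\sigma'-\sigma|_\sigma\le5\delta$.

We have $\pi(\sigma')-\pi(\sigma)=\bar A(\sigma'-\sigma)$, where $\bar A$ is the mean of $A$ over the segment $[\sigma,\sigma']$. By B2, $0\le\bar A\le4A(\sigma)$. Therefore
$$\big|A(\sigma)^{-1/2}\big(\pi(\sigma')-\pi(\sigma)\big)\big|\le20\delta=\frac1{2r}.$$
It follows that $\pi(\sigma')$ lies in the convex hull of the $2r$ points
$$\pi(\sigma)\pm\tfrac12A(\sigma)^{1/2}e_i,\qquad i=1,\dots,r,$$
where $e_i$ are the coordinate vectors. By B1 these points are in $\operatorname{int}Q$. Each of them is thus a convex combination of $r+1$ points of $X$.

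Collecting these points of $X$ for all $\sigma\in Z$, we obtain a set $Y\subset X$ with $|Y|\le C_1L^{1/\gamma}$ whose convex hull contains all values of $\tilde p$. Here $C_1$ depends only on $r$. For $N\ge C_1$, take $L=(N/C_1)^\gamma$. Lemma 3 then gives (6). Q.E.D.

**COROLLARY.** Let $W$, $q$ be as in A2. Let $f_0(x,t)$ be bounded, measurable in $t$, and uniformly Lipschitz in $x$, and let $B(x,t)$ be bounded and Lipschitz. Consider a trajectory of the sliding system
$$\dot x=f_0(x,t)+B(x,t)p(t),\qquad p(t)\in\operatorname{conv}q(W).$$
For $N\ge r+1$, it lies within uniform distance $\text{const}\cdot N^{-\gamma}$ of an ordinary trajectory with the same initial point, whose control is piecewise constant and takes at most $N$ values. The constant depends only on $r$ and on the bounds for $f_0$, $B$.

**Proof.** Take $Y$ and $\tilde p$ from Theorem 3, and divide $[0,1]$ into intervals of length at most $N^{-\gamma}$. On each interval, replace $\tilde p$ by a piecewise constant function $\hat p$ with values in $Y$ and the same mean. Then (6) holds for $\hat p$, with a larger constant.

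Along the given trajectory, $B(x(t),t)$ is Lipschitz in $t$. Integration by parts gives $\int_0^tB(x(\tau),\tau)(p-\hat p)\,d\tau=O(N^{-\gamma})$, and Gronwall's inequality completes the proof. Q.E.D.

## 4. FROM THE FINITE-VALUED TO THE GLOBAL MAXIMUM PRINCIPLE

**Proof of Theorem 1.** Cover $\Lambda$ by the sets on which $\max_j|c_j|$ equals $c_i$ or $-c_i$, for a fixed index and sign. If $d(K)=0$, take $\Lambda$ itself. This gives at most $\nu$ nonempty sets $\Lambda_\iota$. Each is convex, because (4) is linear on it.

Let $\mathcal P$ be the set of measurable functions $p\colon[0,1]\to\operatorname{conv}q(W)$. It is convex and weak* compact in $L_\infty$. Put
$$\langle\lambda,p\rangle=\int_0^1\big(\sigma_\lambda(t),\,p(t)-q(w^0(t))\big)\,dt.$$
By measurable selection, $D(\lambda)=\max_{p\in\mathcal P}\langle\lambda,p\rangle$.

The pairing is affine in each argument and weak* continuous in $p$. For such a function on a product of two convex sets, the second of them compact, the minimax theorem [15] allows $\inf_\lambda$ and $\max_p$ to be interchanged. Hence for each $\iota$ there is $p_\iota\in\mathcal P$ such that
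$$\langle\lambda,p_\iota\rangle\ge\Delta\quad\text{for all }\lambda\in\Lambda_\iota. \tag{11}$$

Apply Theorem 3 to $p_\iota$, with $X=q(W)$ and with $\lfloor N/\nu\rfloor$ in place of $N$. We obtain a set $V_\iota\subset W$ of at most $N/\nu$ points and a function $\tilde p_\iota$ with values in $\operatorname{conv}q(V_\iota)$.

The union $V$ of the sets $V_\iota$ has at most $N$ points. Let $\lambda$ satisfy (5) on $V$, and choose $\iota$ with $\lambda\in\Lambda_\iota$. Then $\langle\lambda,\tilde p_\iota\rangle\le0$. By (11), integration by parts, and (6),
$$\Delta\le\int_0^1(\sigma_\lambda,\,p_\iota-\tilde p_\iota)\,dt\le\operatorname{Var}\sigma_\lambda\cdot\max_t\Big|\int_0^t(p_\iota-\tilde p_\iota)\,d\tau\Big|\le CS(\nu/N)^\gamma.$$
Q.E.D.

## 5. THE EXAMPLES

Put $k=r-1$. Given $N$, let $b\ge2$ be the least integer for which
$$M:=b^{2^k-1}\ge2\cdot3^k(N+2). \tag{12}$$
Then $M\le CN$. For $j=1,\dots,k$ put
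$$n_j=b^{2^{k-j}},\qquad M_0=1,\qquad M_j=n_1\cdots n_j,\qquad\varepsilon=b^{-2^k}.$$
Direct calculation gives
$$M_k=M,\qquad \frac1{M_{j-1}}=\varepsilon n_j^2,\qquad\frac1{n_k}=\varepsilon M,\qquad\varepsilon=M^{-\gamma}\ge C^{-1}N^{-\gamma}. \tag{13}$$

Define a zigzag curve $\xi\colon[0,1]\to[0,1]^k$, and the scaled deviation $\eta$ of a point $v\in R^k$ from it, by
$$\xi_j(t)=\operatorname{dist}(M_{j-1}t,\,2\mathbb Z),\qquad\eta_j(v,t)=n_j\big(v_j-\xi_j(t)\big).$$
The functions $\xi_j/M_{j-1}$ have Lipschitz constant 1. The functions $\eta_j(v,\cdot)$ have Lipschitz constant $M_j\le M$.

**LEMMA 4.** For any nonempty set $V\subset R^k$ of at most $N+2$ points, the function
$$\rho_V(t)=\min\Big\{1,\ \min_{v\in V}\max_j|\eta_j(v,t)|\Big\}$$
equals 1 on a set of measure at least $1/2$.

**Proof.** Divide the cube $[0,1]^k$ into $M$ cells by cutting its $j$-th edge into $n_j$ equal parts. On each of the $M_{j-1}$ equal subintervals of $[0,1]$, the coordinate $\xi_j$ runs linearly through $[0,1]$ once. By induction on $j$, the curve $(\xi_1,\dots,\xi_j)$ takes the $M_j$ equal open subintervals into distinct open cells of the grid in the first $j$ coordinates. So $\xi$ spends time $1/M$ in each cell.

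For a fixed $v$, the inequality $\max_j|\eta_j|<1$ confines $\xi(t)$ to at most $3^k$ cells. Hence $\rho_V<1$ on a set of measure at most $3^k(N+2)/M$, which is at most $1/2$ by (12). Q.E.D.

We now write down two problems. Both have scalar phase variables $x,y,z$, free endpoints, and $W=[0,2]^k$.

Problem B:
$$\dot x=w_k-\xi_k(t)+y,\qquad\dot y=0,\qquad\dot z=\sum_{j=1}^k\frac{(w_j-\xi_j(t))^2}{2M_{j-1}}-x,$$
$$x\le0,\qquad w\in W,\qquad J=z(1)-z(0)+\frac{y(0)}{4M}\to\min.$$

Problem C is obtained from problem B by introducing a scalar control $u$, adding $2u$ to $\dot z$, and replacing $x\le0$ with
$$x-u\le0,\qquad -u\le0.$$
These constraints are regular, since both gradients in $u$ equal $-1$.

Both problems have the form (1) with
$$q(w)=\frac1{4k}\Big(w_1,\dots,w_k,\ \sum_j\frac{w_j^2}{2M_{j-1}}\Big),\qquad|q|\le1.$$
The rows of $B$ are $4ke_k$, $0$, and $-s(t)$, where
$$s(t)=4k\Big(\frac{\xi_1(t)}{M_0},\dots,\frac{\xi_k(t)}{M_{k-1}},\ -1\Big).$$
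In particular, the size and the Lipschitz constant of $B$ are bounded independently of $N$.

**Proof of Theorem 2.** Take the process $x=y=z=0$, $w=\xi(t)$, with $u=0$ in problem C. The phase and mixed inequalities are active along it at all times.

*The multipliers.* Let $a$ be the multiplier of $J$. In problem B the conditions defining $\Lambda$, apart from the normalization, are
$$\psi_z=-a,\qquad d\psi_x=d\mu-a\,dt,\qquad\psi_x(0)=\psi_x(1)=0,$$
$$\dot\psi_y=-\psi_x,\qquad\psi_y(0)=\frac a{4M},\qquad\psi_y(1)=0.$$
In problem C the measure $d\mu$ is replaced by $h_1\,dt$, and the equation in $u$ is $h_1+h_2=2a$. Thus (4) gives $a=1/2$ in problem B and $a=1/3$ in problem C.

Write $\psi_x=a\theta$. Every tuple in $\Lambda$ satisfies
$$\int_0^1\theta\,dt=\frac1{4M}. \tag{14}$$
Conversely, let $\theta$ have Lipschitz constant 1, vanish at both ends, and satisfy (14). Then it defines a tuple in $\Lambda$. In problem B we take $\dot\mu=a(1+\dot\theta)$, and in problem C we take $h_{1,2}=a(1\pm\dot\theta)$.

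For every tuple, $\operatorname{Var}\psi_x\le2a\le1$ and $\sigma_\lambda=4k\psi_xe_k+as$. Hence $S\le4k(k+1)\le4r^2$. Also, by (13),
$$\big(\sigma_\lambda(t),\,q(v)-q(\xi(t))\big)=a\varepsilon\Big(M\theta(t)\,\eta_k(v,t)-\tfrac12|\eta(v,t)|^2\Big). \tag{15}$$

*The defect.* At time $t$ take $v=\xi(t)+e_k/(4n_k)\in W$, so that $\eta=e_k/4$. By (14) and (15), every $\lambda\in\Lambda$ satisfies
$$D(\lambda)\ge a\varepsilon\Big(\frac1{16}-\frac1{32}\Big)\ge\frac\varepsilon{96}\ge C^{-1}N^{-\gamma}.$$

*The $N$-valued maximum principle.* Given at most $N$ points of $W$, add $\xi(0)$ and $\xi(1)$ to them and call the resulting set $V$. The function $\rho_V$ has Lipschitz constant $M$ and vanishes at both ends. By Lemma 4, its integral $\bar\rho$ is at least $1/2$. Put
$$\theta=\frac{\rho_V}{4\bar\rho M}.$$
This function has Lipschitz constant at most $1/2$, vanishes at both ends, and satisfies (14). It therefore defines a tuple in $\Lambda$. For all $v\in V$ and all $t$,
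$$0\le M\theta(t)\le\tfrac12\rho_V(t)\le\tfrac12|\eta(v,t)|.$$
So the right-hand side of (15) is nonpositive, and (5) holds on $V$. Q.E.D.

**Proof of Theorem 4.** a) Take $X=q(W)$ and $p(t)=q(\xi(t))$. By (13),
$$\big(s(t),\,p(t)-q(v)\big)=\tfrac12\varepsilon|\eta(v,t)|^2.$$
Let $\tilde p$ have values in $\operatorname{conv}q(V)$, where $|V|\le N$. Lemma 4 and integration by parts give
$$\frac\varepsilon4\le\int_0^1(s,\,p-\tilde p)\,dt\le\big(|s(1)|+\operatorname{Var}s\big)\max_t\Big|\int_0^t(p-\tilde p)\,d\tau\Big|.$$
Since $|s(1)|+\operatorname{Var}s\le C$, assertion a) follows.

b) We join small copies of this example. Take a rapidly increasing sequence $N_i$ and put $\tau_i=4^{-i}/2$, $i\ge1$. In the $i$-th copy, $M_j$, $\xi$, $\eta$, $\varepsilon$ are those constructed for $N=N_i$. Put
$$X_i=\Big\{\Big(\zeta,\ \sum_j\frac{\zeta_j^2}{2M_{j-1}}\Big):\ \zeta=4^{-i}e_1+\tau_iv,\ v\in W\Big\},\qquad X=\{0\}\cup\bigcup_iX_i.$$
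The set $X$ is compact. On $T_i=(2^{-i},2^{1-i}]$, let $p(t)$ be the point of $X_i$ with $v=\xi(2^it-1)$, and put $p(0)=0$. Denote the first $k$ coordinates of $p(t)$ by $\zeta(t)$, and put
$$s_i(t)=\big(\zeta_1(t)/M_0,\dots,\zeta_k(t)/M_{k-1},\,-1\big).$$

For the point $P\in X_i$ with parameter $v$ we have
$$\big(s_i(t),\,p(t)-P\big)=\tfrac12\tau_i^2\varepsilon\,|\eta(v,2^it-1)|^2.$$
If $P=(\zeta',\phi')\in X\setminus X_i$, then $\phi'\ge(\zeta_1')^2/2$ and $|\zeta_1'-\zeta_1(t)|\ge\tau_i$. All coordinates of $\zeta'$ and $\zeta(t)$ lie in $[0,1]$. Hence, if $N_i$ is large enough,
$$\big(s_i(t),\,p(t)-P\big)\ge\frac{\tau_i^2}2-\frac k{M_1}\ge\frac{\tau_i^2\varepsilon}2.$$

By Lemma 4, any $\tilde p$ with values in the convex hull of $N_i$ points of $X$ therefore satisfies
$$\int_{T_i}(s_i,\,p-\tilde p)\,dt\ge2^{-i}\tau_i^2\varepsilon/4.$$
The size and the variation of $s_i$ are at most $C$. Integration by parts gives $e_{N_i}(X,p)\ge C^{-1}32^{-i}N_i^{-\gamma}$.

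Dividing $X$ and $p$ by $4k$ puts them in the unit ball and changes only the constant. It remains to choose each $N_i$ so large that also $\omega_{N_i}\le C^{-1}32^{-i}$. Q.E.D.

## 6. THE LIMITING CASES

**Remark 1 (no phase or mixed constraints).** If the constraints (2) are absent, the $N$-valued maximum principle with $N=2(d(a)+d(c))$ gives $\Delta=0$.

Indeed, $\psi$ is then determined linearly by $(a,c)$. For each $v$, the pairs $(a,c)$ that satisfy (5) and all conditions of $\Lambda$ except (4) form a closed convex cone. By Steinitz's theorem [16], a set that positively spans $R^d$ contains at most $2d$ vectors that do so. Apply this to the normals of the half-spaces defining the cones. It shows that if the intersection of all the cones is $\{0\}$, then so is the intersection of some $N$ of them, contrary to the hypothesis. A nonzero common element gives $\Delta=0$, because $W$ is separable.

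By Theorem 2, one phase constraint destroys every bound of this kind. So does one pair of regular mixed constraints.

**Remark 2 (general dependence on $w$).** Replace $B(x,t)q(w)$ in (1) by a continuous function $f_1(x,w,t)$ that is locally Lipschitz in $(x,t)$, uniformly in $w$. Keep A1 and the compactum $W$, and use the increment of $H$ in Definitions 1 and 2. The exact order of the defect is then $1/N$, which corresponds to $r=\infty$.

For the upper bound, let $p$ be a measurable selection of $\operatorname{conv}f_1(x^0(t),W,t)$, and divide $[0,1]$ into $N'$ equal intervals. On an interval with left end $t'$, the mean of $p$ is within $O(1/N')$ of a convex combination $\sum\alpha_if_1(x^0(t'),v_i,t')$ of $d(x)+1$ terms. On that interval put $\tilde p(t)=\sum\alpha_if_1(x^0(t),v_i,t)$. The primitive of $p-\tilde p$ is then $O(1/N')$. The argument of Sec. 4 applies with $\psi$ in place of $\sigma_\lambda$ and with $\sup|\psi|+\operatorname{Var}\psi$ in place of $\operatorname{Var}\sigma_\lambda$.

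For the lower bound, take $W=[0,1]^2$ and $M=N+1$ in problem B, and replace its equations with
$$\dot x=w_2+y,\qquad\dot y=0,\qquad\dot z=|w_1-t|-x.$$
For the process $x=y=z=0$, $w=(t,0)$, the multipliers are as in Sec. 5. The increment of $H$ is $\frac12(\theta v_2-|v_1-t|)$. The choice $v=(t,1)$ and (14) give $\Delta\ge1/(8M)$.

Given $N$ values, consider the distance from $t$ to the set consisting of their first coordinates and the points $0,1$. Its integral is at least $1/(4M)$. Multiplying it by a suitable factor not exceeding 1, we get a function $\theta$ that satisfies (14) and the maximum condition at these values.

**Remark 3 (the ball is not the worst case).** In the approximation of convex bodies by polytopes, the order $N^{-2/(r-1)}$ is attained on the ball. In our problem, if $\operatorname{conv}X$, respectively $\operatorname{conv}q(W)$, is the closed unit ball, then Theorems 3 and 1 hold with the exponent $r/(r-1)$. This exceeds $\gamma$ for $r\ge3$.

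To see this, take the ball as $Q$ in Sec. 3. The mean $\bar p$ is an interior point unless $p$ is constant a.e. The function $F(p)=-\ln(1-|p|^2)$ is a self-concordant barrier with $F''\ge|F'|\,I$, so $\ell_1(\sigma)\ge\sqrt{|\sigma|}$.

In Lemma 2, the points with $|\sigma|>L^{2/r}$ are now counted by covering $\Gamma$ with balls of radius $L^{1/r}$. Each ball contains at most $C$ of them, so there are at most $CL^{1-1/r}$ in all. By (7)–(9), each shell $R/2<|\sigma|\le R$ with $R\ge1$ contains at most $CR^{(r-1)/2}$ points of $Z$, and the unit ball contains at most $C$. So the remaining points also number at most $CL^{1-1/r}$. The rest of the proofs is unchanged.

## LITERATURE CITED

1. A. V. Dmitruk, "Maximum principle for the general optimal control problem with phase and regular mixed constraints," Comput. Math. Model., **4**, No. 4, 364-377 (1993).
2. A. Ya. Dubovitskii and A. A. Milyutin, "Constrained extremum problems," Zh. Vychisl. Mat. Mat. Fiz., **5**, No. 3, 395-453 (1965).
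3. R. V. Gamkrelidze, "Optimal sliding modes," Dokl. Akad. Nauk SSSR, **143**, No. 6, 1243-1245 (1962).
4. A. V. Dmitruk and N. P. Osmolovskii, "On the proof of Pontryagin's maximum principle by means of needle variations," arXiv:1412.2363 (2014).
5. E. Avakov and G. Magaril-Il'yaev, "Local infimum in optimal control," arXiv:1906.08571 (2019).
6. A. V. Dmitruk, "Variations of $v$-change of time in an optimal control problem with state and mixed constraints," Izv. Math., **87**, No. 4, 726-767 (2023).
7. A. Basu, T. Chen, M. Conforti, and H. Jiang, "Helly systems and certificates in optimization," arXiv:2111.05225 (2021).
8. S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," Math. Program., **133**, 1-23 (2012).
9. E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," Sib. Mat. Zh., **16**, No. 5, 1110-1112 (1975).
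10. R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," J. Approx. Theory, **10**, 227-236 (1974).
11. Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia (1994).
12. P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," Ann. Statist., **29**, 1-65 (2001).
13. S. Arya, G. D. da Fonseca, and D. M. Mount, "On the combinatorial complexity of approximating polytopes," Discrete Comput. Geom., **58**, 849-870 (2017).
14. G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Math. J., **29**, 341-346 (1962).
15. Ky Fan, "Minimax theorems," Proc. Nat. Acad. Sci. USA, **39**, 42-47 (1953).
16. L. Danzer, B. Grünbaum, and V. Klee, "Helly's theorem and its relatives," in: Convexity, Proc. Sympos. Pure Math., Vol. 7, AMS, Providence (1963), pp. 101-180.
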